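# A Short Proof of the Bias and Variance Theorem for Higher Order Estimators of an Expected Conditional Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li, Tchetgen Tchetgen, van der Vaart and Robins (2011) on the bias and variance of their $m$th order U-statistic estimator of an expected conditional covariance. The order $m$ is fixed, the true and fitted covariate densities are bounded away from zero and infinity, and conditional second moments and fitted regressions are bounded. The basis is local, for example compactly supported wavelets. The upper bound on the variance comes from one telescoping sum. The matching lower bound, which needs nondegenerate noise, comes from conditioning $m$ covariates to lie in the support of one basis function. Neither argument uses the Hoeffding decomposition or a moment calculation for products of wavelet kernels.

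**Keywords:** U-statistics; Higher order influence functions; Bias correction; Variance bounds; Treatment effects

## 1. Introduction

Suppose we observe iid copies of $O=(Y,A,X)$, where $Y$ is a response, $A\in\{0,1\}$ is a treatment, and the confounders $X$ have density $f$ with compact support $\mathcal X\subset\mathbb R^d$. Inference on the variance weighted average treatment effect reduces to inference on functionals of the form

$$\psi=E[\operatorname{cov}(Y,A\mid X)]=E[\{Y-b(X)\}\{A-p(X)\}],$$

where $b(X)=E(Y\mid X)$ and $p(X)=E(A\mid X)$. When $b,p,f$ range over Hölder balls with exponents $\beta_b,\beta_p,\beta_f>0$, Robins et al. (2009) showed that root-$n$ estimation requires

$$(\beta_b+\beta_p)/d\ge 1/2. \tag{1}$$

Li et al. (2011) attain that rate under (1) with a U-statistic $\hat\psi_{m,k}$ of order $m$ built from $k$ basis functions. Their main result, Theorem 6, identifies its bias and states that its variance has exact order $n^{-1}\max\{1,(k/n)^{m-1}\}$.

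The variance is the difficult part. Robins et al. (2008, Theorem 3.21) derive its order from a separate calculation for wavelet kernels. Liu et al. (2017) and the corrected version of Robins et al. (2017) obtain upper bounds by estimating the components of the Hoeffding decomposition. Chang and Kuchibhotla (2026) give upper bounds for related estimators through degenerate U-statistics. Liu et al. (2026) use graph counting for a variant whose Gram matrix is computed without sample splitting. A lower bound poses a further problem: the kernel changes sign, so its $m!$ permuted copies could cancel on symmetrization.

Our proof rests on two observations.

- Each correction term has no more variance than a product of independent block means. The error of that product telescopes into at most $m$ centered sample means.
- If the covariates are conditioned to lie in a small cube, averaging the kernel produces a polynomial in one positive semidefinite matrix, whatever the order of the arguments. That matrix has an eigenvalue of order at least $k$, which rules out cancellation.

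The tools are not new. Averaging over permutations is a device of Hoeffding (1963), and Koltchinskii and Li (2023) estimate multilinear forms from independent blocks. The positivity argument before (16) is from Hoeffding (1948). Lemma 3 uses the banded matrix argument associated with Demko (1977); see Huang (2003) and Chen and Christensen (2015) for such bounds in series regression. The bias calculation in Section 3.2 is that of Robins et al. (2008, 2017), included for completeness. What we contribute is the two variance arguments, together with the complements in Sections 3.5 and 4. No result from these papers is assumed.

We write $\|\cdot\|_q$ for the Lebesgue $L_q$ norm on $\mathcal X$ and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$, $d$ and the constant $C$ of Section 2.2.

## 2. U-Statistic Estimators

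### 2.1. The Estimator

Let $\hat b,\hat p,\hat f$ be computed from a training sample independent of $O_1,\dots,O_n$. All expectations and variances are conditional on the training sample. Put

$$\delta_b=b-\hat b,\qquad \delta_p=p-\hat p,\qquad \hat\varepsilon=Y-\hat b(X),\qquad \hat\Delta=A-\hat p(X).$$

Let $V_k$ be the span of $k$ basis functions, and let $\Pi_g$ be the orthogonal projection onto $V_k$ in $L_2(g)$. Let the column vector $\varphi$ list an $L_2(\hat f)$-orthonormal basis of $V_k$. With $\varphi_i=\varphi(X_i)$ and $R_i=I-\varphi_i\varphi_i^T$, the estimator of Li et al. is

$$
\hat\psi_{m,k}=\frac1n\sum_{i=1}^n\hat\varepsilon_i\hat\Delta_i-\sum_{j=2}^m\mathbb H_j,\qquad
\mathbb H_j=\frac{(n-j)!}{n!}\sum \hat\varepsilon_{i_1}\varphi_{i_1}^TR_{i_3}\cdots R_{i_j}\varphi_{i_2}\hat\Delta_{i_2}. \tag{2}
$$

The last sum is over distinct indices $i_1,\dots,i_j$, and an empty product is $I$. We also write

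$$\Omega=E[\varphi\varphi^T],\qquad \mu_b=E[\hat\varepsilon\varphi]=E[\delta_b\varphi],\qquad \mu_p=E[\hat\Delta\varphi]=E[\delta_p\varphi].$$

### 2.2. Regularity Conditions

Li et al. list their regularity conditions in a web-supplement that was not available to us, so we state ours in full. Fix $C>1$.

**(B.1)** On $\mathcal X$ we have $1/C\le f,\hat f\le C$, $\ |\hat b|,|\hat p|\le C$, and $E(Y^2\mid X)\le C$.

**(B.2)** $V_k$ has a basis $e=(e_1,\dots,e_k)^T$ such that $\int ee^T$ has eigenvalues in $[1/C,C]$. Each $e_l$ satisfies $e_l^2\le Ck$ and vanishes outside a cube $B_l$ of volume at most $C/k$. No point lies in more than $C$ of these cubes.

**(B.3)** $\operatorname{var}(Y\mid A,X)\ge 1/C$ and $\operatorname{var}(A\mid X)\ge 1/C$.

Condition (B.2) holds for tensor products of compactly supported wavelets on $\mathcal X=[0,1]^d$ (Cohen et al. (1993)), taken in order of resolution. Indeed, $V_k$ is then spanned by the orthonormal scaling functions of one level $J$ with $2^{Jd}\asymp k$, possibly with some wavelets of that level. Condition (B.3) is used only for the lower bound on the variance. Section 4 weakens it and shows that some nondegeneracy is necessary.

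### 2.3. Bias and Variance Properties of $\hat\psi_{m,k}$

**Theorem 1.** *Let $n\ge m\ge2$ and $k\ge1$, and assume (B.1) and (B.2).*

*(i) The bias $E\hat\psi_{m,k}-\psi$ equals $TB_k+EB_{m,k}$, where*

$$TB_k=E[(\delta_b-\Pi_f\delta_b)(\delta_p-\Pi_f\delta_p)], \tag{3}$$

$$EB_{m,k}=\mu_b^T(I-\Omega)^{m-1}\Omega^{-1}\mu_p=(-1)^m\mu_b^T(\Omega^{-1}-I)(\Omega-I)^{m-2}\mu_p. \tag{4}$$

*(ii) The estimation bias satisfies*

$$|EB_{m,k}|\lesssim\|\delta_b\|_{m+1}\,\|\delta_p\|_{m+1}\,\|f-\hat f\|_{m+1}^{m-1}. \tag{5}$$

*(iii) If (B.3) also holds, then*

$$\operatorname{var}\hat\psi_{m,k}\asymp\frac1n\max\Big\{1,\Big(\frac kn\Big)^{m-1}\Big\}. \tag{6}$$

*The upper bound in (6) holds without (B.3).*

For $h=b,p,f$, let $r_h=n^{-\beta_h/(2\beta_h+d)}$. Rate optimal estimators from a training sample of size comparable to $n$ satisfy $\|h-\hat h\|_q=O_P(r_h)$ for finite $q$, uniformly over the model. For these, (5) gives $EB_{m,k}=O_P(r_br_pr_f^{m-1})$, uniformly over the model and over $k$.

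This order is exact in the following sense. Let $\mathcal H$ be the set of triples $(b,p,f)$ in the given Hölder balls for which $p$ takes values in a given subinterval of $[0,1]$ and $f$ is a density with $1/C\le f\le C$. We assume that $\mathcal H$ allows more than one $f$ and more than one constant $p$.

**Theorem 2.** *Assume (B.2) and $(\hat b,\hat p,\hat f)\in\mathcal H$. Let $k\to\infty$ with $n$, and suppose that the $L_2$ distance from each $h\in L_2$ to $V_k$ tends to zero. Fix $m\geq 2$, $L>0$ and $q\ge m+1$. Let $EB_m$ be the supremum of $|EB_{m,k}|$ over the triples in $\mathcal H$ with $\|h-\hat h\|_q\le Lr_h$ for $h=b,p,f$. Then, for large $n$,*

$$EB_m\asymp n^{-\left(\frac{\beta_b}{2\beta_b+d}+\frac{\beta_p}{2\beta_p+d}+\frac{(m-1)\beta_f}{2\beta_f+d}\right)}, \tag{7}$$

*with constants independent of $n$. In particular $EB_m\asymp r_f\,EB_{m-1}$ for $m\ge3$.*

**Remark 1.** Equations (4), (7) and (6) correspond to equations (13), (14) and (15) of Li et al. Their (14) is printed with $2\beta_f$ in place of $(m-1)\beta_f$; the recursion in that display and their Lemma 7 use the latter. The supremum in their (14) also needs interpretation, because for a fixed training sample the model contains parameters far from the fitted ones. We prove both the uniform $O_P$ bound, which is the form used in their Theorem 2, and the two-sided statement (7).

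**Remark 2.** By (6), $\hat\psi_{m,k}$ and $\hat\psi_{2,k}$ have variances of the same order when $k=O(n)$. When $k\gg n$, each further correction multiplies the order of the variance by $k/n$.

## 3. Proofs

### 3.1. Projections

**Lemma 3.** *Assume (B.2) and $1/C\le g\le C$. Then $\|\Pi_gh\|_q\lesssim\|h\|_q$ for $1\le q\le\infty$.*

*Proof.* The matrix $\Gamma=\int ee^Tg$ has eigenvalues in $[C^{-2},C^2]$, and $|e(x)|^2\le C^2k$. We have $\Pi_gh(x)=\int K_g(x,y)h(y)g(y)\,dy$, where

$$K_g(x,y)=e(x)^T\Gamma^{-1}e(y)=\sum_{s\ge0}C^{-2}e(x)^T(I-C^{-2}\Gamma)^se(y).$$

The $s$th term is at most $k\rho^s$ in absolute value, where $\rho=1-C^{-4}$. It vanishes unless a chain of $s+1$ successively intersecting cubes joins $x$ to $y$. For given $x$, this confines $y$ to a set of volume $\lesssim(s+1)^d/k$. Hence

$$\sup_x\int|K_g(x,y)|\,dy\lesssim\sum_{s\ge 0}(s+1)^d\rho^s\lesssim1.$$

This proves the case $q=\infty$ and, since $K_g$ is symmetric, the case $q=1$. Interpolation gives the rest. ∎

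Since $|\varphi(x)|^2=K_{\hat f}(x,x)$ and $f\asymp\hat f$, we have

$$|\varphi(x)|^2\lesssim k,\qquad E(\varphi^Tc)^2=c^T\Omega c\asymp|c|^2\quad(c\in\mathbb R^k). \tag{8}$$

The Cauchy–Schwarz inequality then gives $|\mu_b|\lesssim\|\delta_b\|_2$ and $|\mu_p|\lesssim\|\delta_p\|_2$.

### 3.2. The Bias

Define

$$Q(t)=\sum_{s=0}^{m-2}(1-t)^s,\qquad\text{so that}\qquad tQ(t)=1-(1-t)^{m-1}. \tag{9}$$

Because $\Pi_f\delta_b=\varphi^T\Omega^{-1}\mu_b$ and $\Pi_f\delta_p=\varphi^T\Omega^{-1}\mu_p$,

$$E[\hat\varepsilon\hat\Delta]-\psi=E[\delta_b\delta_p]=TB_k+\mu_b^T\Omega^{-1}\mu_p.$$

By independence, $\sum_{j=2}^mE\mathbb H_j=\mu_b^TQ(\Omega)\mu_p$. Subtracting and using (9) proves part (i).

Let $w=1-f/\hat f$ and $Th=\Pi_{\hat f}(wh)$. From $\Pi_{\hat f}h=\varphi^T\int\varphi h\hat f$ we obtain

$$T(\varphi^Tc)=\varphi^T(I-\Omega)c,\qquad \varphi^T\mu_b=\Pi_{\hat f}(\delta_bf/\hat f). \tag{10}$$

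Thus (4) can be written as

$$EB_{m,k}=\int\delta_b\,(T^{m-1}\Pi_f\delta_p)\,f. \tag{11}$$

Take $q=m+1$. Lemma 3 and Hölder's inequality give, by induction on $s\le m-1$,

$$\|T^s\Pi_f\delta_p\|_{q/(s+1)}\lesssim\|w\|_q^s\|\delta_p\|_q.$$

One more application of Hölder's inequality in (11) proves part (ii). ∎

### 3.3. The Variance: Upper Bound

Put $\lambda=1+k/n$ and $\eta=\|\delta_b\|_2^2+\|\delta_p\|_2^2+k/n$, so that $\eta\lesssim\lambda$. Fix $2\le j\le m$ and let $r=j-2$.

Take $j$ disjoint blocks of $\nu=\lfloor n/m\rfloor\asymp n$ observations each. Let $\bar u$ be the mean of $\hat\varepsilon_i\varphi_i$ over one block and $\bar v$ the mean of $\hat\Delta_i\varphi_i$ over another. Let $\bar R_1,\dots,\bar R_r$ be the means of $R_i$ over the remaining blocks, and set

$$W=\bar u^T\bar R_r\cdots\bar R_1\bar v.$$

The average of $W$ over all permutations of the sample is $\mathbb H_j$. By convexity, $\operatorname{var}\mathbb H_j\le\operatorname{var}W$.

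Let $y_0=\bar v$ and $y_s=\bar R_sy_{s-1}$. By (8), for fixed $c$,

$$E|\bar v|^2\le|\mu_p|^2+\nu^{-1}E[\hat\Delta^2|\varphi|^2]\lesssim\eta,$$

$$E|\bar R_sc|^2\le|(I-\Omega)c|^2+\nu^{-1}E[|\varphi|^2(\varphi^Tc)^2]\lesssim\lambda|c|^2.$$

The blocks are independent, so

$$E|y_s|^2\lesssim\eta\lambda^s. \tag{12}$$

Let $a_s=(I-\Omega)^s\mu_b$. Then $|a_s|^2\lesssim\eta$ by (8). Also $\|\varphi^Ta_s\|_\infty\lesssim1$ by (10) and Lemma 3, since $w$ and $\delta_bf/\hat f$ are bounded.

Now replace the factors of $W$ by their expectations, one at a time from the left:

$$W-EW=(\bar u-\mu_b)^Ty_r+\sum_{s=1}^ra_{r-s}^T(\bar R_s-E\bar R_s)y_{s-1}+a_r^T(\bar v-\mu_p). \tag{13}$$

In each term one block is centered. Given the other blocks, that term is a centered mean of $\nu$ iid copies of $\xi\,\varphi^Tc$, where $(\xi,c)$ is respectively

$$(\hat\varepsilon,\ y_r),\qquad(-\varphi^Ta_{r-s},\ y_{s-1}),\qquad(\hat\Delta,\ a_r).$$

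In every case $E(\xi^2\mid X)\lesssim1$. By (8), the term therefore has second moment $\lesssim E|c|^2/n$. With (12), this yields

$$\operatorname{var}\mathbb H_j\lesssim\eta\lambda^{j-2}/n. \tag{14}$$

The sample mean in (2) has variance $\lesssim1/n$. Summing over $j$ gives $\operatorname{var}\hat\psi_{m,k}\lesssim\lambda^{m-1}/n$, the upper bound in (6). ∎

### 3.4. The Variance: Lower Bound

Let $\kappa$ be the symmetrization in $X_3,\dots,X_m$ of

$$\varphi_1^T(I+R_3+R_3R_4+\dots+R_3\cdots R_m)\varphi_2.$$

For $S\subset\{3,\dots,n\}$ of size $m-2$, let $\kappa_S$ be $\kappa$ with $X_S$ in place of $X_3,\dots,X_m$. Let $G$ be the average of the $\kappa_S$. By (2),

$$\hat\psi_{m,k}=\sum_{i,i'}M_{ii'}\hat\varepsilon_i\hat\Delta_{i'},\qquad M_{ii}=\frac1n,\qquad M_{12}=-\frac{G}{n(n-1)}.$$

The matrix $M$ depends only on the covariates, and its off-diagonal entries are identically distributed. Apply (B.3) twice, conditioning first on all $(A_i,X_i)$ and then on all $X_i$:

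$$\operatorname{var}\hat\psi_{m,k}\gtrsim\sum_iE\Big(\sum_{i'}M_{ii'}\hat\Delta_{i'}\Big)^2\gtrsim\sum_{i,i'}EM_{ii'}^2\ge\frac1n+\frac{EG^2}{n^2}. \tag{15}$$

Given $X_1,X_2$ and $X_{S\cap S'}$, the variables $\kappa_S$ and $\kappa_{S'}$ are independent with the same mean. Hence $E[\kappa_S\kappa_{S'}\mid X_1,X_2]\ge0$. Keeping only the terms with $S=S'$ gives

$$E[G^2\mid X_1,X_2]\ge n^{-(m-2)}E[\kappa^2\mid X_1,X_2]. \tag{16}$$

For bounded $k$, the term $1/n$ in (15) already proves (6). It remains to show that $E\kappa^2\gtrsim k^{m-1}$ when $k$ exceeds a constant.

Let $D_l$ be the event that $X_1,\dots,X_m$ all lie in $B_l$. Put $\pi_l=P(X\in B_l)$, so that $0<\pi_l\lesssim1/k$. Let $t_l$ be the largest eigenvalue of $\Sigma_l=E[\varphi\varphi^T\mid X\in B_l]$.

Given $D_l$, the $m$ covariates are still iid. Integrating out $X_3,\dots,X_m$ therefore turns $\kappa$ into $\varphi_1^TQ(\Sigma_l)\varphi_2$. By Jensen's inequality,

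$$E[\kappa^2\mid D_l]\ge E[\{\varphi_1^TQ(\Sigma_l)\varphi_2\}^2\mid D_l]=\operatorname{tr}[\{\Sigma_lQ(\Sigma_l)\}^2]\ge\{t_lQ(t_l)\}^2. \tag{17}$$

Write $e_l=\varphi^Tc$. This function vanishes outside $B_l$, so

$$c^T\Sigma_lc=c^T\Omega c/\pi_l\gtrsim|c|^2/\pi_l.$$

Thus $t_l\gtrsim1/\pi_l\gtrsim k$. The polynomial $tQ(t)$ has degree $m-1$, so once $k$ exceeds a constant, (17) gives

$$E[\kappa^21_{D_l}]\gtrsim\pi_l^m\,\pi_l^{-2(m-1)}=\pi_l^{-(m-2)}\gtrsim k^{m-2}.$$

At most $C$ of the $k$ events $D_l$ occur together. Summing over $l$ gives $E\kappa^2\gtrsim k^{m-1}$, which completes the proof of Theorem 1. ∎

### 3.5. The Maximal Estimation Bias

The upper bound in Theorem 2 follows from (5). If the lower bound fails, then $EB_m/(r_br_pr_f^{m-1})\to0$ along a subsequence. By the Arzelà–Ascoli theorem, we may assume that $(\hat b,\hat p,\hat f)$ converges uniformly along it to some $(b_0,p_0,f_0)$.

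Choose $(b_1,p_1,f_1)\in\mathcal H$ with

$$\Lambda=\int(b_1-b_0)(p_1-p_0)(1-f_1/f_0)^{m-1}f_0\ne0.$$

To do so, first take $f_1\ne f_0$. One of any two distinct constants $p_1$ makes $(p_1-p_0)(f_1-f_0)\not\equiv0$. A suitable $b_1$ then exists because the Hölder ball contains all sufficiently small multiples of each polynomial.

For $h=b,p,f$, set $h=\hat h+t\,r_h(h_1-\hat h)$. Since $\mathcal H$ is convex and bounded, this triple is among those defining $EB_m$ for a small fixed $t>0$. The functions $\delta_b/(tr_b)$, $\delta_p/(tr_p)$, $w/(tr_f)$ and $f$ converge uniformly to $b_1-b_0$, $p_1-p_0$, $1-f_1/f_0$ and $f_0$.

The operators $\Pi_f$ and $\Pi_{\hat f}$ are uniformly bounded on $L_2$. They converge strongly to the identity, because $\|h-\Pi_gh\|_2\le C\operatorname{dist}(h,V_k)$ for $g=f,\hat f$. By (11),

$$EB_{m,k}/(r_br_pr_f^{m-1})\to t^{m+1}\Lambda\ne0,$$

a contradiction. ∎

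## 4. The Nondegeneracy Condition

This section is not needed for Theorems 1 and 2. Let $\varepsilon=Y-b(X)$ and $\Delta=A-p(X)$, and let $U_1=\varepsilon\Delta-\psi$ be the first order influence function. Since $\hat\varepsilon\hat\Delta-\varepsilon\Delta=\delta_b\hat\Delta+\varepsilon\delta_p$, the bound (14) gives

$$\operatorname{var}\Big(\hat\psi_{m,k}-\frac1n\sum_{i=1}^nU_{1,i}\Big)\lesssim\frac\eta n\qquad(k\le n). \tag{18}$$

If $\operatorname{var}U_1=0$ and $\eta\to0$, then (6) is false. For consistent $\hat b$ and $\hat p$, the next lemma shows that a lower bound on $\operatorname{var}U_1$ can take the place of (B.3).

**Lemma 4.** *Assume (B.1), (B.2), $E(Y^2\mid A,X)\le C$, $\sum_le_l^2\ge k/C^2$ on $\mathcal X$, and $\operatorname{var}U_1\ge1/C$. Then (6) holds whenever $1/n$, $\|\delta_b\|_2$ and $\|\delta_p\|_2$ are below a sufficiently small constant.*

The condition on $\sum_le_l^2$ holds when the $e_l$ are orthonormal and their span contains the constants, as for wavelets. In that case $1=\sum_l(\int e_l)e_l(x)$ has at most $C$ nonzero terms and $|\int e_l|\le(C/k)^{1/2}$, so the Cauchy–Schwarz inequality applies.

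*Proof.* Let $\sigma^2(X)\le1$ be the smaller of $\operatorname{var}(Y\mid X)$ and $\operatorname{var}(A\mid X)$. Since $|\Delta|\le1$ and $E(\varepsilon^2\mid A,X)\lesssim1$,

$$1\lesssim E[\varepsilon^2\Delta^2]\lesssim E\sigma^2(X).$$

Hence there is a set $\mathcal X_0$ of probability $\gtrsim1$ on which $\sigma^2\gtrsim1$ and $\operatorname{cov}(Y,A\mid X)$ does not change sign.

Transposing the products in (2) shows that $M$ is symmetric. Given the covariates, $\hat\psi_{m,k}$ therefore equals $\sum_{i<i'}M_{ii'}(\varepsilon_i\Delta_{i'}+\varepsilon_{i'}\Delta_i)$ plus a sum of functions of single observations. The pair terms are conditionally uncorrelated with each other and with that sum. A pair term has conditional variance $\gtrsim M_{ii'}^2$ when $X_i,X_{i'}\in\mathcal X_0$. With (16),

$$\operatorname{var}\hat\psi_{m,k}\gtrsim n^{-m}E[\kappa^2\,1\{X_1,X_2\in\mathcal X_0\}].$$

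The $k$ numbers $E[e_l^21_{\mathcal X_0}]$ are bounded and have sum $\gtrsim k$, so a fixed fraction of them are $\gtrsim1$. For these $l$, apply (17) with $B_l\cap\mathcal X_0$ in place of $B_l$. The bound $t_l\gtrsim1/\pi_l$ still holds, because $e_l=\varphi^Tc$ has $|c|\lesssim1$ and $c^T\Sigma_lc=E[e_l^21_{\mathcal X_0}]/\pi_l$. As before, $\operatorname{var}\hat\psi_{m,k}\gtrsim k^{m-1}/n^m$ once $k$ exceeds a constant.

Finally, by (18) there is a constant $\eta_0\in(0,1]$ such that (6) holds when $\eta\le\eta_0$. If $\eta>\eta_0$ and $\|\delta_b\|_2^2+\|\delta_p\|_2^2\le\eta_0/2$, then $k\ge\eta_0n/2$. The preceding paragraph then gives (6) for large $n$. ∎

## 5. Discussion

The root-$n$ result of Li et al. follows directly. Suppose the rate optimal estimators $\hat b,\hat p$ lie in their Hölder balls, and $V_k$ approximates a ball of exponent $\beta\in\{\beta_b,\beta_p\}$ within $O(k^{-\beta/d})$. Then (3) gives $|TB_k|=O(k^{-(\beta_b+\beta_p)/d})$. Under (1), take $k\asymp n$ and fix $m$ with $r_br_pr_f^{m-1}\le n^{-1/2}$. With a rate optimal $\hat f$, Theorem 1 gives $\hat\psi_{m,k}-\psi=O_P(n^{-1/2})$.

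Li et al. expected their variance formula to extend beyond wavelets. Theorem 1 gives it for every basis satisfying (B.2), including tensor product B-splines and piecewise polynomials of fixed degree on uniform grids. Its proof uses no smoothness of $f$ or $\hat f$, and no consistency of the fitted functions. We have not treated global bases such as trigonometric polynomials, nor orders $m$ that grow with $n$.
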